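# Minimax-Optimal Minority Collective Action Without Knowing the Firm's Model Class

Claude

*Autonomous unpublished manuscript*

## Abstract

A minority can try to make a classifier fairer by relabeling its own training data, but it rarely knows what the firm trains. We study binary classification under a single assumption on the firm: its error on the relabeled distribution is within $\epsilon$ of the best in some class $H$. Every member of the collective may flip, and fairness is measured on the average of the classifiers deployed over repeated retraining.

For every distribution, class, collective size and convex Lipschitz objective, including equalized odds, we give an exact formula for the best value the collective can guarantee. One strategy comes within $O(\delta)$ of this value **for all classes $H$ simultaneously**, in $\tilde O(\delta^{-4})$ rounds. It uses the data distribution, or a multicalibrated estimate in the case of group fairness, and no information about $H$. The matching lower bound comes from risk minimization over a class about as simple as $H$, and it holds even if the collective knows that class.

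We also study exact risk minimizers, for objectives that are 1-Lipschitz in the minority's predictions. An uninformed collective with $K$ times the weight comes within $1/(2K-1)$ of a fully informed one, and any smaller gap can require exponentially many rounds.

## 1 Introduction

Most fairness interventions need the cooperation of the firm that trains the model. Ben-Dov, Samadi, Sanyal and Ţifrea [1] propose an alternative based on algorithmic collective action (ACA) [2], in which some minority users change the labels they contribute. Their three ranking heuristics substantially reduce the equalized odds (EqOd) violation in experiments. However, no heuristic is best on every dataset, and none removes the violation. Their theory treats nearly Bayes-optimal classifiers and gives an impossibility example for one family of distributions.

Two questions remain open. How much fairness can a minority secure by relabeling, and which relabeling secures it? Both answers appear to depend on the learner [3]. Consider users who report outcomes to a screening platform. Reports that move a linear model may do nothing to a decision tree, and the platform does not disclose which it uses.

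This paper answers both questions for firms that are only known to be accurate. The achievable fairness depends on the firm's model class, but the optimal strategy does not.

### 1.1 Our contributions

**One optimal strategy for all model classes.** Section 3 introduces a strategy, CLIP, for a collective that knows the data distribution and observes the deployed classifiers. Our main result, Theorem 4.2, gives the exact minimax value of any convex Lipschitz objective of the time-averaged classifier against accurate firms. CLIP attains this value to any precision, for every class. For a linear objective, such as a signed gap in true positive rates, one round and one class-dependent scalar suffice (Theorem 4.1).

**A lower bound for every relabeling strategy.** For each class $H$ we construct a class $H'$ that is as accurate as $H$, up to $\epsilon$, under every relabeling. Risk minimization over $H'$ holds every collective to the minimax value. The formula for this value also gives an overlap condition under which a minority matches the firm-side optimum. For nearly Bayes-optimal firms, it gives an exact criterion for reaching zero EqOd in the absence of ties.

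**The value of knowing the learner.** Against one fixed exact minimizer, an informed collective may beat the worst-case value. Section 5 determines this advantage in the mixture model of [2], for objectives that are 1-Lipschitz in the minority's predictions. Multiplying the uninformed collective's weight by $K$ reduces the worst-case advantage to exactly $1/(2K-1)$.

All results are at the population level, as in [2]. We constrain who participates, and place no separate budget on flips.

## 2 Collective Action Against an Accurate Firm

### 2.1 Fairness objectives

Let $(X,A,Y)\sim\mathbb P_0$, where $Y\in\{0,1\}$ is the label and $A=1$ marks the minority. Write

$$p_{ay}(x)=\mathbb P_0(A=a,Y=y\mid X=x),\qquad \pi_{ay}=\mathbb E\,p_{ay}(X)>0,\qquad \beta=\mathbb P_0(A=1),$$

and $\langle u,f\rangle=\mathbb E[u(X)f(X)]$. All functions are measurable. A classifier $f$ maps $x$ to a probability of predicting 1, which we call accepting. Its error and EqOd violation [4] on the true labels are

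$$\mathrm{Err}(f)=\mathbb P_0(Y=1)+\langle c_0,f\rangle,\qquad \mathrm{EqOd}(f)=\tfrac12\big(|\langle d_0,f\rangle|+|\langle d_1,f\rangle|\big),$$

where $c_0=p_{00}+p_{10}-p_{01}-p_{11}$ and $d_y=p_{1y}/\pi_{1y}-p_{0y}/\pi_{0y}$.

The collective wants to minimize an objective

$$\Psi(f)=\sup_{(u,b)\in U}\big(b+\langle u,f\rangle\big),\tag{1}$$

where $U$ is a nonempty closed convex subset of the unit ball of $L^2\times\mathbb R$. After rescaling, every convex $L^2$-Lipschitz objective has this form. Examples are EqOd, the statistical parity (SP) gap between acceptance rates, and $\mathrm{Err}+\Lambda\,\mathrm{EqOd}$ for $\Lambda\ge0$. For these, the scale factor depends only on $\Lambda$ and the $\pi_{ay}$.

### 2.2 Minority-only relabeling

After a relabeling, the error of $f$ on the training distribution is $\langle c,f\rangle$ plus a term independent of $f$. We call $c$ the *cost* of the relabeling. The feasible costs form a pointwise interval

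$$\mathcal C=\{c:\ c^-(x)\le c(x)\le c^+(x)\ \text{for all }x\}.$$

We consider three models of participation.

| Model | Collective | $c^-$ | $c^+$ |
|---|---|---|---|
| Two-way | A random fraction $\alpha$ of the minority may flip either label | $c_0-2\alpha p_{10}$ | $c_0+2\alpha p_{11}$ |
| Upward | The same users may only flip 0 to 1, as in the experiments of [1] | $c_0-2\alpha p_{10}$ | $c_0$ |
| Mixture | The firm sees $\alpha\mathbb P^*+(1-\alpha)\mathbb P_0$, where $\mathbb P^*$ relabels the minority distribution | $(1-\alpha)c_0-\frac\alpha\beta(p_{10}+p_{11})$ | $(1-\alpha)c_0+\frac\alpha\beta(p_{10}+p_{11})$ |

To implement $c=sc^-+(1-s)c^+$, a member with features $x$ reports 1 with probability $s(x)$. Otherwise the member reports the lowest permitted label. Theorems 4.1 and 4.2 use only the interval structure and the bound $\mathbb E|c|\le1$ on $\mathcal C$, so they cover all three models.

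### 2.3 Accurate firms

Let $H$ be any nonempty class of $\{0,1\}$-valued classifiers, and let $\epsilon\in(0,1]$.

**Definition 2.1.** A firm is *$(H,\epsilon)$-accurate* if it responds to every cost $c\in\mathcal C$ with a classifier in

$$\mathrm{Acc}(c)=\Big\{f:\ \langle c,f\rangle\le\inf_{h\in H}\langle c,h\rangle+\epsilon\Big\}.$$

The firm may deploy classifiers outside $H$, and its choice may depend on the whole history. Any agnostic PAC learner for $H$ meets this condition with high probability, given enough data. The pointwise $\epsilon$-suboptimal classifiers of [1, 2] meet it with tolerance $2\epsilon$ and $H$ the class of all deterministic classifiers.

In round $t$, the collective chooses $c_t$ and then observes the deployed classifier $f_t$. We evaluate $\Psi$ at $\bar f=\frac1T\sum_{t\le T}f_t$. For EqOd, this means pooling the decisions made over all $T$ rounds.

## 3 Minority Collective Action With Clipped Costs

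Suppose the collective wants $\langle u,f\rangle$ to be small. If it could choose any cost, it would choose a positive multiple of $u$, so that the firm shared its objective. The *clipped relabeling* is the nearest feasible cost:

$$c_{u,\gamma}(x)=\min\Big\{c^+(x),\ \max\big\{c^-(x),\ u(x)/\gamma\big\}\Big\},\qquad\gamma>0.\tag{2}$$

**Relation to ranking.** Clipping can withhold flips that a ranking method would use first. Take the upward model with $\alpha=1/2$, and features that reveal the group. The minority has two equally common types, whose labels equal 1 with probabilities $1/2$ and $t\in(0,1/2)$. The class $H$ has two members, both perfect on the majority. One rejects the whole minority, and the other accepts only the second type.

Flipping every candidate gives the two types costs $-1/2$ and $-t$. If a ranking puts the first type first, then at any budget an accurate firm can accept at most a fraction $t$ of the minority. Clipping both costs to $-t$ forces it to accept a fraction of at least $1/2-\epsilon/(\beta t)$. The additional flips hurt because they let the firm be accurate while accepting few people.

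**The CLIP strategy.** For a general objective, the collective learns $u$ and $\gamma$ from the deployed classifiers. Fix $\delta\in(0,1/2]$ and let

$$\Gamma=\Big\{(1-\delta)^j/\epsilon:\ j=0,1,\dots,\big\lceil\delta^{-1}\ln\tfrac{2}{\epsilon\delta}\big\rceil\Big\}.$$

Start from any $(u_1,b_1)\in U$. In each epoch $k=1,\dots,\lceil\delta^{-2}\rceil$, proceed as follows.

1. **Reset.** Give each $\gamma\in\Gamma$ the record $-\infty$.
2. **Relabel.** Repeat for $\lceil|\Gamma|/\delta\rceil$ rounds: choose a $\gamma$ with the smallest record, play $c_{u_k,\gamma}$, and observe $f$. Raise the record of $\gamma$ to $\langle u_k,f\rangle$ if that is larger.
3. **Update.** Let $\bar f_k$ be the average classifier of the epoch. Set $(u_{k+1},b_{k+1})$ to the projection of $(u_k,b_k)+\delta(\bar f_k,1)$ onto $U$.

No step refers to $H$. For EqOd, the set $U$ is two-dimensional, no counterfactual labels are needed, and the only feedback used is the four group-wise true and false positive rates.

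## 4 Optimality Results

For $h\in H$ and $\gamma\ge0$, define

$$F_h(u,\gamma)=\langle u,h\rangle+\mathbb E\big[h\,(\gamma c^--u)_++(1-h)\,(u-\gamma c^+)_+\big],\tag{3}$$

$$V(u)=\inf_{\gamma\ge0}\ \inf_{h\in H}\ \big\{F_h(u,\gamma)+\gamma\epsilon\big\},\qquad \Psi^*=\sup_{(u,b)\in U}\big(b+V(u)\big).\tag{4}$$

The first term of (3) is what a cooperative firm would deliver by deploying $h$. The second charges for the points where the collective cannot support the decision of $h$ strongly enough. Since (3) is affine in $h$, the infimum over $H$ is a cost-sensitive classification problem.

We begin with one round. Let $W(u,c)=\sup_{f\in\mathrm{Acc}(c)}\langle u,f\rangle$ be the guarantee of a relabeling.

**Theorem 4.1 (One round, linear objective).** For every $\mathbb P_0$, $H$ and $\epsilon$, and every $u$ with $\mathbb E|u|\le1$,

$$\inf_{c\in\mathcal C}W(u,c)\;=\;\inf_{\gamma>0}W(u,c_{u,\gamma})\;=\;V(u).$$

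Thus $H$ affects the optimal relabeling only through the scalar $\gamma$. Repeated retraining removes this last dependence, and it also handles two-sided objectives such as EqOd.

**Theorem 4.2 (Main result).** Fix $\mathbb P_0$, a participation model, an objective (1), $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$. CLIP runs for $T=O\big(\delta^{-4}\log\frac1{\epsilon\delta}\big)$ rounds. The following hold for every class $H$.

**(a)** Against every $(H,\epsilon)$-accurate firm, CLIP achieves $\Psi(\bar f)\le\Psi^*+5\delta$.

**(b)** There is a class $H'$ such that:

1. any firm that minimizes error on the relabeled distribution over $H'$, to within $\delta\epsilon$, is $(H,\epsilon)$-accurate;
2. every $f$ in the convex hull of $H'$ has $\Psi(f)\ge\Psi^*-3\delta$;
3. each member of $H'$ is a mixture of two deterministic classifiers from a class of VC dimension $O(\mathrm{VC}(H)+1)$.

Part (b) applies to collectives that know the firm's algorithm and have unlimited rounds. When $\mathrm{VC}(H)$ is finite, uniform convergence shows that empirical risk minimization over $H'$ on a large enough sample meets the tolerance in item 1 with high probability. The worst case therefore needs no deliberate resistance by the firm.

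The two bounds meet for a pointwise reason. If the collective knew that $h\in H$, its strongest way to promote $h$ would be the cost

$$c_h=h\,c^-+(1-h)\,c^+.$$

The Lagrangian bound for this cost is $F_h(u,\gamma)+\gamma\epsilon$. The clipped cost gives the same bound at each point whether $h(x)$ is 0 or 1, so it does equally well for all $h$ at once. Conversely, one classifier nearly attains this bound and competes with $h$ under *every* relabeling. These classifiers, one for each $h$, form $H'$. The proofs are in Appendices B.1 and B.2.

**Comparison with firm-side methods.** Since $V$ is positively homogeneous, (4) also applies to objectives that have not been rescaled.

**Corollary 4.3.** In the two-way model, let $\Psi=\mathrm{Err}+\Lambda\,\mathrm{EqOd}$ and $\Psi_{\rm firm}=\inf_{f\in\mathrm{conv}H}\Psi(f)$. Then

$$0\ \le\ \Psi^*-\Psi_{\rm firm}\ \le\ \epsilon+\mathbb E\Big[\Big(\tfrac\Lambda2\big(|d_0|+|d_1|\big)-2\alpha\min\{p_{10},p_{11}\}\Big)_+\Big].$$

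When the expectation vanishes, the minority alone obtains the optimal firm-side tradeoff to within $\epsilon$, for every class.

**When zero violation is possible.** Let $\mathcal B$ be the set of classifiers that accept wherever $c^+<0$ and reject wherever $c^->0$. These are the points where the collective is outvoted.

**Corollary 4.4.** Let $H$ contain all deterministic classifiers, and suppose $c^-$ and $c^+$ are almost surely nonzero. Then $\Psi^*\to\min_{f\in\mathcal B}\Psi(f)$ as $\epsilon\to0$.

In this limit, zero EqOd is achievable exactly when some member of $\mathcal B$ has zero EqOd. For example, suppose the features reveal the group and $\alpha>1/2$ in the two-way model. Then $c^-<0<c^+$ throughout the minority. Zero EqOd is achievable if and only if some classifier gives the minority the true and false positive rates that the Bayes classifier gives the majority. Recruiting more members does not change the limit.

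## 5 Limitations of Model-Agnostic Collective Action

Theorem 4.2 assumes a known distribution, averages over rounds, and takes the worst case over accurate firms. This section examines each restriction.

**Estimating the distribution.** Let $p(x)\in\mathbb R^4$ collect the $p_{ay}(x)$. Let $\mathcal F$ contain $H$ and every classifier the firm may deploy. Following [5], we call a simplex-valued estimate $\hat p$ *$\zeta$-multicalibrated* if

$$\Big|\mathbb E\big[g(X)\,k(\hat p(X))\cdot(p(X)-\hat p(X))\big]\Big|\le\zeta\tag{5}$$

whenever $g$ or $1-g$ belongs to $\mathcal F$ and $k$ takes values in $[-1,1]^4$. This condition follows from $\mathbb E\|p-\hat p\|_1\le\zeta$, but it can also hold when $\hat p$ is far from $p$.

**Proposition 5.1.** Consider the two-way or upward model. Suppose $U=\{(w\cdot p,b):(w,b)\in\mathcal W\}$ for a known compact convex subset $\mathcal W$ of the unit ball of $\mathbb R^5$. Run CLIP with a $\zeta$-multicalibrated $\hat p$ in place of $p$, using exact expectations over the features. Then, against every $(H,\epsilon)$-accurate firm,

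$$\Psi(\bar f)\le\Psi^*+5\delta+7\zeta/\epsilon.$$

All the examples in Section 2.1 have this form, given the four numbers $\pi_{ay}$.

**Averaging over rounds.** Knowledge of $H$ does matter if an individual deployed classifier must meet a two-sided goal.

**Proposition 5.2.** In the two-way model with $\alpha>0$, for every $n$ there are a distribution on $2n+2$ points and classes $H_\sigma$, $\sigma\in\{\pm1\}^n$, with two properties. A collective that knows $\sigma$ can force an SP gap of at most $3\epsilon/\alpha$ in every round. For any strategy not given $\sigma$, there are a $\sigma$ and an $(H_\sigma,\epsilon)$-accurate firm whose first $T$ classifiers all have SP gap $1/2$, with probability at least $1-Te^{-2n\epsilon^2}$.

**Exact risk minimizers.** We now compare with a collective that knows one particular learner completely. Work in the mixture model, and call $\lambda=\alpha/(1-\alpha)>0$ the collective's *weight*. Let $\mu$ be the law of $(X,Y)$ given $A=1$. A member $(x,y)$ reports 1 with probability $(1-q(x,y))/2$, where $|q|\le1$. The firm deploys a minimizer over $H$, assumed to exist, of

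$$\mathrm{Err}(h)+\lambda\,\mathbb E_\mu[qh].\tag{6}$$

Let $R(\lambda)$ be the set of classifiers that minimize (6) for some $q$. No collective of weight $\lambda$ can do better than

$$\mathrm{OPT}(\lambda)=\inf_{f\in\mathrm{conv}R(\lambda)}\Psi(f),$$

even if it knows $H$ and controls tie-breaking.

Call $\Psi$ *minority-Lipschitz* if, on $\mathrm{conv}H$, it equals $\sup_{(u,b)\in U}(b+\mathbb E_\mu[uf])$. Here $U\subset L^2(\mu)\times\mathbb R$ is a known nonempty closed convex set on which $|u|\le1$ and $|b|\le1$. An example is the distance from target rates $z_0,z_1\in[0,1]$,

$$\sum_y\mu(Y=y)\,\big|\mathbb E_\mu[f\mid Y=y]-z_y\big|.\tag{7}$$

This equals EqOd when the minority's labels are balanced and every $h\in H$ gives the majority the rates $z_y$.

**Theorem 5.3.** Let $K\ge1$.

**(a)** For every minority-Lipschitz objective, a strategy of weight $K\lambda$ that does not depend on $H$ achieves

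$$\Psi(\bar f)\le\mathrm{OPT}(\lambda)+\frac1{2K-1}+\frac8{\sqrt T}.$$

**(b)** Let $0<\Delta<\frac1{2K-1}$ and $\tau=\frac{1-(2K-1)\Delta}2$. Take $\beta\in(0,1)$, $0<\lambda\le\beta\min\{\Delta,1-\Delta\}$ and an even $n$. There are a distribution on $2n+3$ points with minority share $\beta$, and three-element classes $H_\sigma$, on which EqOd equals (7) and $\mathrm{OPT}(\lambda)=0$. Every strategy of weight $K\lambda$ that knows the distribution but not $\sigma$ has, for some $\sigma$ and a fixed tie-breaking rule,

$$\mathbb P\big[\mathrm{EqOd}(\bar f)=\Delta\big]\ge1-T\exp\!\big(-n\tau^2/(2K^2)\big).$$

For objective (7), the strategy in part (a) uses only the two target rates and the members' own labels and predictions. It needs no features and no majority records.

## 6 Related Work

Hardt et al. [2] introduced ACA and proved success guarantees for particular strategies against nearly Bayes-optimal, convex and gradient-based learners. Later work studies the role of the learner [3], guarantees that a collective can compute from samples [6], multiple collectives [7], and action at test time [8]. The minority-only relabeling problem is due to Ben-Dov et al. [1]. To our knowledge, none of these works identifies an optimal strategy or an exact value for a general hypothesis class.

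Relabeling and reweighting are established firm-side tools [9, 10]. The closest method is the reduction of Agarwal et al. [11], which supplies a learner with arbitrary costs and averages its outputs. The outer loop of CLIP follows that reduction and Blackwell approachability [12]. A minority cannot supply arbitrary costs, and Theorem 4.2 determines what this restriction loses. The convexity argument in Proposition 5.1 follows the analysis of omnipredictors [13].

The closest idea to Theorem 4.1 is Carroll's proof that linear contracts are robustly optimal when an agent may have unknown actions [14]. We borrow his worst-case viewpoint and his use of a linear relation between the two parties' objectives. Our additions are the clipping identity under pointwise constraints, one strategy that is optimal for every benchmark class, and a fixed low-complexity learner that attains the worst case.

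Model-targeted and bilevel poisoning attacks generally assume a known learner [15, 16], while black-box teaching assumes a given target concept [17]. Theorem 5.3 assumes neither. Its comparison of size with information is in the spirit of Bulow and Klemperer [18]. The two lower bounds in Section 5 use the standard device of hiding a random set, which also appears in contract design [19].

## 7 Conclusion

When a firm is only known to be accurate, formula (4) gives the long-run fairness that a minority can guarantee by relabeling. Clipped costs attain it without knowledge of the model class.

Three questions remain. We do not minimize the number of flips, and a flip budget would couple the points and break the interval structure. We do not know the optimal number of rounds in Theorem 4.2. Finally, minimizing a surrogate loss over a misspecified class need not give the accuracy in Definition 2.1, so such learners need a separate analysis.

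## References

[1] O. Ben-Dov, S. Samadi, A. Sanyal, A. Ţifrea. Minority collective action for user-side fairness. arXiv:2508.15374, 2025.

[2] M. Hardt, E. Mazumdar, C. Mendler-Dünner, T. Zrnic. Algorithmic collective action in machine learning. ICML, 2023.

[3] O. Ben-Dov, J. Fawkes, S. Samadi, A. Sanyal. The role of learning algorithms in collective action. ICML, 2024.

[4] M. Hardt, E. Price, N. Srebro. Equality of opportunity in supervised learning. NeurIPS, 2016.

[5] Ú. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. ICML, 2018.

[6] E. Gauthier, F. Bach, M. I. Jordan. Statistical collusion by collectives on learning platforms. arXiv:2502.04879, 2025.

[7] C. Battiloro, P. Greiner, D. Rancati, B. Nestor, O. Amezgar, F. Dominici. A statistical framework for algorithmic collective action with multiple collectives. arXiv:2605.06749, 2026.

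[8] M. Bhange, U. Aïvodji, E. Creager. Test-time collective action: Proxy-based perturbations for correcting algorithmic harms. arXiv:2605.27689, 2026.

[9] F. Kamiran, T. Calders. Classifying without discriminating. IC4, 2009.

[10] H. Jiang, O. Nachum. Identifying and correcting label bias in machine learning. arXiv:1901.04966, 2019.

[11] A. Agarwal, A. Beygelzimer, M. Dudík, J. Langford, H. Wallach. A reductions approach to fair classification. ICML, 2018.

[12] D. Blackwell. An analog of the minimax theorem for vector payoffs. Pacific Journal of Mathematics, 1956.

[13] P. Gopalan, A. T. Kalai, O. Reingold, V. Sharan, U. Wieder. Omnipredictors. ITCS, 2022.

[14] G. Carroll. Robustness and linear contracts. American Economic Review 105(2), 2015.

[15] F. Suya, S. Mahloujifar, A. Suri, D. Evans, Y. Tian. Model-targeted poisoning attacks with provable convergence. ICML, 2021.

[16] C. M. Costa, M. E. Pinheiro, M. Schmidt. A convex-analytic reformulation for poisoning attacks on logistic regression. arXiv:2611.17143, 2026.

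[17] S. Dasgupta, D. Hsu, S. Poulis, X. Zhu. Teaching a black-box learner. ICML, 2019.

[18] J. Bulow, P. Klemperer. Auctions versus negotiations. American Economic Review, 1996.

[19] M. Feldman, Y. Gal-Tzur, T. Ponitka, M. Schlesinger. One action too many: Inapproximability of budgeted combinatorial contracts. arXiv:2511.20110, 2025.

[20] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

# Appendix

## A Preliminaries

**Online gradient ascent [20].** Let $U$ be a closed convex subset of a Hilbert space, with diameter at most $D$. Let $z_1\in U$ and $z_{k+1}=\mathrm{Proj}_U(z_k+\eta g_k)$, where $\|g_k\|\le G$. Then, for every $z\in U$,

$$\sum_{k=1}^n\langle z-z_k,g_k\rangle\le\frac{D^2}{2\eta}+\frac{\eta G^2n}2.\tag{8}$$

This follows by summing $\|z_{k+1}-z\|^2\le\|z_k-z\|^2-2\eta\langle z-z_k,g_k\rangle+\eta^2G^2$. The vectors $g_k$ may be chosen adaptively.

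**Hoeffding's inequality.** For independent uniform signs $\sigma_i$, fixed numbers $|a_i|\le1/(2n)$ and $t>0$,

$$\mathbb P\Big[\sum_{i=1}^n\sigma_ia_i\le-t\Big]\le e^{-2nt^2}.\tag{9}$$

## B Theoretical Results and Proofs

### B.1 Optimality of clipping

Fix $u$ with $\mathbb E|u|\le1$ and $\delta\in(0,1/2]$. Abbreviate $F_h(\gamma)=F_h(u,\gamma)$.

**Lemma B.1 (Clipping identity).** Let $h\in H$. If $c=c_h$ and $\gamma\ge0$, or if $c=c_{u,\gamma}$ and $\gamma>0$, then

$$\max_f\big\{\langle u,f\rangle-\gamma\langle c,f-h\rangle\big\}=F_h(\gamma).$$

The maximum is attained at $f=\mathbf 1\{u>\gamma c\}$.

*Proof.* The expression in braces equals $\langle u,h\rangle+\langle u-\gamma c,f-h\rangle$. Maximizing pointwise gives the stated maximizer and the value

$$\langle u,h\rangle+\mathbb E\big[h(\gamma c-u)_++(1-h)(u-\gamma c)_+\big].$$

For $c=c_h$, this is (3). For $c=c_{u,\gamma}$, we have

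$$\gamma c-u=(\gamma c^--u)_+-(u-\gamma c^+)_+,$$

and at each point at most one of the two terms is nonzero. Hence $(\gamma c-u)_+=(\gamma c^--u)_+$ and $(u-\gamma c)_+=(u-\gamma c^+)_+$, which again gives (3). ∎

Every $f\in\mathrm{Acc}(c)$ satisfies $\langle c,f-h\rangle\le\epsilon$ for all $h\in H$. The lemma therefore yields

$$W(u,c_{u,\gamma})\le\inf_{h\in H}F_h(\gamma)+\gamma\epsilon.\tag{10}$$

The function $F_h$ is convex, and it is 1-Lipschitz because $\mathbb E|c_h|\le1$. Also $F_h(0)=\mathbb Eu_+$, so

$$F_h(\gamma)\ge\langle u,h\rangle\ge F_h(0)-1.\tag{11}$$

Convexity between $0$ and $\gamma$, together with (11), gives

$$F_h(\gamma')\le F_h(\gamma)+\delta\qquad\text{for }(1-\delta)\gamma\le\gamma'\le\gamma.\tag{12}$$

**Lemma B.2 (One competitor for all relabelings).** For each $h\in H$ there is a mixture $f_h$ of two classifiers of the form $\mathbf 1\{u>\gamma c_h\}$, $\gamma\ge0$, such that

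$$\langle u,f_h\rangle\ge V(u)-2\delta\qquad\text{and}\qquad\langle c,f_h-h\rangle\le(1-\delta)\epsilon\quad\text{for all }c\in\mathcal C.$$

*Proof.* For any classifier $f$, the difference $f-h$ is nonpositive where $h=1$ and nonnegative where $h=0$. Hence $\langle c,f-h\rangle\le\langle c_h,f-h\rangle$ for all $c\in\mathcal C$. It suffices to prove the second inequality for $c=c_h$.

Put $\epsilon'=(1-\delta)\epsilon$, $g_\gamma=\mathbf 1\{u>\gamma c_h\}$ and $S(\gamma)=\langle c_h,g_\gamma-h\rangle-\epsilon'$. By Lemma B.1 and (12),

$$\langle u,g_\gamma\rangle-\gamma S(\gamma)=F_h(\gamma)+\gamma\epsilon'\ \ge\ F_h\big((1-\delta)\gamma\big)+(1-\delta)\gamma\epsilon-\delta\ \ge\ V(u)-\delta.\tag{13}$$

If $S(0)\le0$, take $f_h=g_0$.

Now suppose $S(0)>0$. As $\gamma\to\infty$, we have $c_hg_\gamma\to\min\{c_h,0\}\le c_hh$ pointwise. By dominated convergence, $S(\gamma)<0$ for all large $\gamma$. Let $j\ge1$ be the first integer with $S(j\delta)\le0$, and set $\gamma_1=(j-1)\delta$ and $\gamma_2=j\delta$. Choose $\omega\in[0,1]$ with $\omega S(\gamma_1)+(1-\omega)S(\gamma_2)=0$, and let

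$$f_h=\omega g_{\gamma_1}+(1-\omega)g_{\gamma_2}.$$

Then $\langle c_h,f_h-h\rangle=\epsilon'$. Averaging (13) with these weights and using $S(\gamma_1)\le1$ gives

$$\langle u,f_h\rangle\ge V(u)-\delta-(\gamma_2-\gamma_1)\,\omega S(\gamma_1)\ge V(u)-2\delta.\qquad∎$$

**Proof of Theorem 4.1.** By (10) and continuity of each $F_h$ at $0$,

$$\inf_{c\in\mathcal C}W(u,c)\le\inf_{\gamma>0}W(u,c_{u,\gamma})\le V(u).$$

Conversely, given $c\in\mathcal C$, choose $h\in H$ whose cost is within $\delta\epsilon$ of the infimum. By Lemma B.2, $f_h\in\mathrm{Acc}(c)$, so $W(u,c)\ge V(u)-2\delta$. Let $\delta\to0$. ∎

### B.2 The minimax value

**Lemma B.3.** If $\mathbb E|u|\le1$, then some $\gamma^*\in\Gamma$ satisfies $\inf_hF_h(\gamma^*)+\gamma^*\epsilon\le V(u)+\delta$.

*Proof.* Fix $h$ and $\gamma\ge0$. We move $\gamma$ to the grid while increasing $F_h(\gamma)+\gamma\epsilon$ by at most $\delta$.

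If $\gamma>1/\epsilon$, first replace it by $0$. By (11), this causes no increase. If $\gamma<\min\Gamma$, move it to $\min\Gamma\le\delta/2$. The increase is at most $(1+\epsilon)\delta/2\le\delta$. In the remaining case, round $\gamma$ down to $\Gamma$ and apply (12).

Taking the infimum over $h$ and $\gamma$ proves the claim, since $\Gamma$ is finite. ∎

**Proof of Theorem 4.2(a).** Consider epoch $k$, and note that $\mathbb E|u_k|\le1$. Call a round *bad* if its classifier has $\langle u_k,f\rangle>V(u_k)+\delta$.

By Lemma B.3 and (10), some $\gamma^*\in\Gamma$ never produces a bad round. Its record therefore never exceeds $V(u_k)+\delta$. Any $\gamma$ that produces a bad round has a larger record from then on, and is not played again in the epoch. So there are at most $|\Gamma|-1$ bad rounds, and at least one round is not bad.

Any two values of $\langle u_k,\cdot\rangle$ on classifiers differ by at most 1. The epoch has at least $|\Gamma|/\delta$ rounds, so

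$$b_k+\langle u_k,\bar f_k\rangle\le b_k+V(u_k)+2\delta\le\Psi^*+2\delta.$$

Apply (8) with $D=2$, $G^2=2$, $\eta=\delta$ and $n=\lceil\delta^{-2}\rceil$. The epochs have equal length, so every $(u,b)\in U$ satisfies

$$b+\langle u,\bar f\rangle\le\frac1n\sum_k\big(b_k+\langle u_k,\bar f_k\rangle\big)+\frac2{\delta n}+\delta\le\Psi^*+5\delta.$$

The number of rounds is $n\lceil|\Gamma|/\delta\rceil=O\big(\delta^{-4}\log\frac1{\epsilon\delta}\big)$. ∎

**Proof of Theorem 4.2(b).** Choose $(u,b)\in U$ with $b+V(u)\ge\Psi^*-\delta$. Let $H'=\{f_h:h\in H\}$, with $f_h$ from Lemma B.2.

For every $c\in\mathcal C$, that lemma gives

$$\inf_{f\in H'}\langle c,f\rangle\le\inf_{h\in H}\langle c,h\rangle+(1-\delta)\epsilon,$$

which proves item 1. Every $f\in\mathrm{conv}H'$ has $\Psi(f)\ge b+\langle u,f\rangle\ge\Psi^*-3\delta$, which proves item 2.

For item 3, suppose $v=\mathrm{VC}(H)$ is finite, and fix $N$ points. Once the values of $h$ on these points are fixed, each indicator $\mathbf 1\{u(x_i)>\gamma c_h(x_i)\}$ changes at most once as $\gamma$ increases. This gives at most $N+1$ patterns. By Sauer's lemma, the class $\{\mathbf 1\{u>\gamma c_h\}:h\in H,\gamma\ge0\}$ has at most $(N+1)\sum_{i\le v}\binom Ni$ patterns. It can therefore shatter the points only if $N=O(v+1)$. ∎

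### B.3 Firm-side comparison and the Bayes limit

**Proof of Corollary 4.3.** Here $b=\mathbb P_0(Y=1)$, and $u$ ranges over $u_\theta=c_0+\frac\Lambda2(\theta_0d_0+\theta_1d_1)$ for $\theta\in[-1,1]^2$. The minimax theorem gives

$$\Psi_{\rm firm}=\max_\theta\inf_{h\in H}\big(b+\langle u_\theta,h\rangle\big).$$

The lower bound follows from $F_h(u,\gamma)\ge\langle u,h\rangle$.

For the upper bound, take $\gamma=1$. The integrand in (3) is at most the distance from $u_\theta(x)$ to $[c^-(x),c^+(x)]$. This interval contains every number within $2\alpha\min\{p_{10},p_{11}\}$ of $c_0$. Finally, $|u_\theta-c_0|\le\frac\Lambda2(|d_0|+|d_1|)$. ∎

**Proof of Corollary 4.4.** The minimum exists because $\mathcal B$ is weakly compact and $\Psi$ is weakly lower semicontinuous. The firm that deploys $\mathbf 1\{c<0\}$ is accurate, and its outputs lie in the convex set $\mathcal B$. Letting $\delta\to0$ in Theorem 4.2(a) gives $\Psi^*\ge\min_{\mathcal B}\Psi$.

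For the other direction, let $m=\min\{|c^-|,|c^+|\}$, which is almost surely positive. Given $(u,b)\in U$, let $h\in\mathcal B$ equal $\mathbf 1\{u<0\}$ wherever $\mathcal B$ leaves the prediction free. Then $\langle u,h\rangle\le\langle u,f\rangle$ for every $f\in\mathcal B$. Almost surely, $c^-\le-m$ where $h=1$, and $c^+\ge m$ where $h=0$. So for all $\gamma,t>0$ and $f\in\mathcal B$,

$$V(u)-\langle u,f\rangle\le\gamma\epsilon+\mathbb E(|u|-\gamma m)_+\le\gamma\epsilon+\mathbb P(m\le t)^{1/2}+\frac1{4\gamma t}.$$

The last step uses $\|u\|_2\le1$, Cauchy–Schwarz, and $(a-\gamma t)_+\le a^2/(4\gamma t)$. With $\gamma=\epsilon^{-1/2}$ and $t=\epsilon^{1/4}$, the right side tends to zero uniformly in $u$. Hence $\limsup_{\epsilon\to0}\Psi^*\le\Psi(f)$ for every $f\in\mathcal B$. ∎

### B.4 Guarantee with an estimated distribution

**Proof of Proposition 5.1.** In both models, $c^\pm=\kappa^\pm\cdot p$ for fixed vectors $\kappa^-\le\kappa^+$ in $[-1,1]^4$. Fix $u=w\cdot p$ and $\gamma\in\Gamma$. Hats denote quantities computed from $\hat p$.

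The collective chooses $s(x)$, as a function of $\hat p(x)$, so that $\kappa=s\kappa^-+(1-s)\kappa^+$ makes $\hat c=\kappa\cdot\hat p$ the clipped cost for $\hat u$. The cost it actually implements is $c=\kappa\cdot p$. By (5), $|\langle c-\hat c,f\rangle|\le\zeta$ for all $f\in\mathcal F$. Thus every deployed $f$ and every $h\in H$ satisfy $\langle\hat c,f-h\rangle\le\epsilon+2\zeta$. Lemma B.1, applied to the estimated quantities, gives

$$\langle\hat u,f\rangle\le\hat F_h(\hat u,\gamma)+\gamma(\epsilon+2\zeta).$$

Next, write $F_h(u,\gamma)=\mathbb E[h\,\phi_1(p)+(1-h)\,\phi_0(p)]$, where

$$\phi_1(p)=\max\{w\cdot p,\ \gamma\kappa^-\cdot p\},\qquad\phi_0(p)=\max\{0,\ (w-\gamma\kappa^+)\cdot p\}.$$

Let $k_j(\hat p)$ be a coefficient vector that attains the maximum in $\phi_j(\hat p)$. Then

$$\phi_j(\hat p)\le\phi_j(p)+k_j(\hat p)\cdot(\hat p-p),\qquad\|k_j\|_\infty\le1+\gamma.$$

Applying (5) to $h$ and $1-h$ gives $\hat F_h(\hat u,\gamma)\le F_h(u,\gamma)+2(1+\gamma)\zeta$. Since $\gamma\le1/\epsilon$,

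$$\langle\hat u,f\rangle\le\inf_hF_h(u,\gamma)+\gamma\epsilon+6\zeta/\epsilon.$$

Use this inequality in place of (10) in the proof of Theorem 4.2(a), and raise the threshold for a bad round by $6\zeta/\epsilon$. The result is $\hat\Psi(\bar f)\le\Psi^*+5\delta+6\zeta/\epsilon$. Finally, (5) gives $\Psi(\bar f)\le\hat\Psi(\bar f)+\zeta$. ∎

### B.5 Necessity of averaging

**Proof of Proposition 5.2.** The minority has share $1/3$ and is uniform on $n$ pairs of points, with fair-coin labels. The majority is uniform on two further points, labeled 0 and 1.

Let $H_\sigma=\{g_0,g_1,g_\sigma\}$, where all three classifiers are correct on the majority. On the minority, $g_0$ rejects everyone, $g_1$ accepts everyone, and $g_\sigma$ accepts the point of pair $i$ selected by $\sigma_i$. Their SP gaps are $1/2$, $1/2$ and $0$.

On the minority, $c^\pm=\pm\alpha$. Under the cost $c_{g_\sigma}$, every accurate $f$ therefore satisfies $\alpha\,\mathbb E|f-g_\sigma|\le\epsilon$. Its SP gap is at most $3\,\mathbb E|f-g_\sigma|\le3\epsilon/\alpha$.

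Now let the firm deploy the cheaper of $g_0$ and $g_1$, with ties going to $g_0$, whenever that choice is accurate. Otherwise it deploys $g_\sigma$. For a fixed cost $c$, deploying $g_\sigma$ requires

$$\big\langle c,\ g_\sigma-\tfrac12(g_0+g_1)\big\rangle<-\epsilon.$$

The left side equals $\sum_i\sigma_ia_i$ with $|a_i|\le1/(2n)$. For uniform $\sigma$, this event has probability at most $e^{-2n\epsilon^2}$ by (9).

Run the strategy against the firm that always deploys the cheaper of $g_0$ and $g_1$. The resulting $T$ costs are independent of $\sigma$. The real interaction agrees with this one unless one of these costs triggers the event above. A union bound and averaging over $\sigma$ complete the proof. ∎

### B.6 Exact risk minimizers

**The strategy.** Let $e(r)$ be $2r-1$ clipped to $[-\frac12,\frac12]$. Each member tracks a moving average of their own predictions,

$$r_1=\tfrac12,\qquad r_{t+1}=r_t+T^{-1/2}(f_t-r_t).$$

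Starting from any $(u_1,b_1)\in U$, the collective plays and updates

$$q_t=\frac{(K-\frac12)u_t+e(r_t)}K,\qquad(u_{t+1},b_{t+1})=\mathrm{Proj}_U\Big((u_t,b_t)+\tfrac2{\sqrt T}(f_t,1)\Big).$$

Since $|u_t|\le1$, we have $|q_t|\le1$.

**Lemma B.4.** For every $g\in\{0,1\}$ and every sequence $f_t\in\{0,1\}$,

$$\sum_{t=1}^T\big(|g-f_t|+e(r_t)(g-f_t)\big)\le\frac T2+2\sqrt T.$$

*Proof.* The substitution $(g,f,r)\mapsto(1-g,1-f,1-r)$ preserves the sum and the recursion, so assume $g=0$. The sum is then $\sum_tG'(r_t)f_t$, where $G(r)=\int_0^r(1-e(s))\,ds$. On $[0,1]$ we have $0\le G\le1$, and $G'$ is 2-Lipschitz.

On the intervals $[0,\frac14]$, $[\frac14,\frac34]$ and $[\frac34,1]$, the product $rG'(r)$ equals $3r/2$, $2r(1-r)$ and $r/2$, respectively. In each case it is at most $1/2$, so $\sum_tG'(r_t)r_t\le T/2$.

By Taylor's inequality,

$$T^{-1/2}\,G'(r_t)(f_t-r_t)\le G(r_{t+1})-G(r_t)+1/T.$$

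Summing gives $\sum_tG'(r_t)(f_t-r_t)\le2\sqrt T$. Adding the two bounds proves the lemma. ∎

**Proof of Theorem 5.3(a).** Fix $g\in R(\lambda)$. It minimizes (6) for some $|q|\le1$, and $f_t\in H$, so

$$\mathrm{Err}(g)-\mathrm{Err}(f_t)\le\lambda\,\mathbb E_\mu|g-f_t|.$$

The classifier $f_t$ is a minimizer for $q_t$ at weight $K\lambda$, so

$$\mathrm{Err}(f_t)-\mathrm{Err}(g)\le K\lambda\,\mathbb E_\mu[q_t(g-f_t)].$$

Adding these inequalities and substituting the definition of $q_t$ gives

$$(K-\tfrac12)\,\mathbb E_\mu[u_t(f_t-g)]\le\mathbb E_\mu\big[|g-f_t|+e(r_t)(g-f_t)\big].$$

Sum over $t$ and apply Lemma B.4 at each point:

$$\frac1T\sum_t\mathbb E_\mu[u_t(f_t-g)]\le\frac{1+4/\sqrt T}{2K-1}.$$

The left side is affine in $g$, so the bound extends to $g\in\mathrm{conv}R(\lambda)$. Now apply (8) with $D^2=8$, squared gradient norm at most 2, and $\eta=2/\sqrt T$:

$$\Psi(\bar f)\le\frac1T\sum_t\big(b_t+\mathbb E_\mu[u_tf_t]\big)+\frac4{\sqrt T}\le\Psi(g)+\frac1{2K-1}+\frac8{\sqrt T}.$$

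Take the infimum over $g$. ∎

**Proof of Theorem 5.3(b).** Note that $K\Delta+\tau=(1+\Delta)/2$. Set

$$\ell=\lambda(K\Delta+\tau/2),\qquad\rho=\frac{\ell}{2\beta}\le\tfrac12\min\{\Delta,1-\Delta\}.$$

*The instance.* Under $\mu$, a point $x_0$ has mass $\Delta$, and its label is 1 with probability $\frac12-\rho/\Delta$. The remaining mass is uniform on $n$ pairs $(x_i,x_i')$, whose labels are 1 with probability $\frac12+\rho/(1-\Delta)$. The minority's labels are thus balanced.

Let $H_\sigma=\{h_1,h_2,g_\sigma\}$ for $\sigma\in\{\pm1\}^n$. On the minority:

- $h_1$ accepts exactly the first $n/2$ pairs;
- $h_2$ accepts exactly the other pairs;
- $g_\sigma$ accepts $x_0$ and the point of pair $i$ selected by $\sigma_i$.

The minority's false and true positive rates under $g_\sigma$ do not depend on $\sigma$. Call them $z_0$ and $z_1$. The majority occupies two further points. All three classifiers accept the first and reject the second. Majority labels are balanced, and a majority user with label $y$ lies at the first point with probability $z_y$.

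EqOd therefore equals (7) on $\mathrm{conv}H_\sigma$, and $\mathrm{EqOd}(g_\sigma)=0$. Each classifier accepts half of the paired points, so only $x_0$ contributes to differences in rates and error. Under $h_1$ and $h_2$, the minority's rates are $z_0-(\Delta+2\rho)$ and $z_1-(\Delta-2\rho)$. Every mixture of $h_1$ and $h_2$ thus has EqOd equal to $\Delta$. Moreover, $\mathrm{Err}(g_\sigma)-\mathrm{Err}(h_j)=2\beta\rho=\ell$ for $j=1,2$.

*The informed collective.* At weight $\lambda$, the choice $q=1-2g_\sigma$ favors $g_\sigma$ over each $h_j$ by

$$\lambda\,\mathbb E_\mu|g_\sigma-h_j|=\lambda(1+\Delta)/2>\ell.$$

So $g_\sigma$ is the unique minimizer, and $\mathrm{OPT}(\lambda)=0$.

*The uninformed collective.* Fix $q$, and replace it by its conditional mean given $X$. Then

$$\mathbb E_\mu\big[q\,\big(g_\sigma-\tfrac12(h_1+h_2)\big)\big]=\Delta\,q(x_0)+Z,\qquad Z=\frac{1-\Delta}{4n}\sum_i\sigma_i\big(q(x_i)-q(x_i')\big).$$

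If $g_\sigma$ is a minimizer at weight $K\lambda$, then $\ell+K\lambda(\Delta q(x_0)+Z)\le0$. Since $q(x_0)\ge-1$, this forces $Z\le-\tau/(2K)$. By (9), the probability of this event for uniform $\sigma$ is at most $\exp(-n\tau^2/(2K^2))$.

Break ties in the order $h_1,h_2,g_\sigma$, and run the strategy against the class $\{h_1,h_2\}$. Its $T$ relabelings are independent of $\sigma$. By a union bound, with probability at least $1-T\exp(-n\tau^2/(2K^2))$ none of them makes $g_\sigma$ a minimizer over $H_\sigma$. On that event, the interaction with $H_\sigma$ is identical, and $\mathrm{EqOd}(\bar f)=\Delta$. The probability bound holds on average over $\sigma$, and hence for some $\sigma$. ∎
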